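# Quasi-optimal hyperreduction on sample meshes of optimal size: application to nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an analogue of Céa's lemma for hyperreduced models of nonlinear systems and of the optimization problems they govern, and we determine how many mesh elements it requires. The model approximates the state and the unassembled element fluxes together in a space of dimension $n$. It penalizes their mismatch on a random sample mesh computed from the basis alone. If the high-dimensional model has Lipschitz element contributions and condition number $\kappa$, then $O(\kappa^2n\log(\kappa n\ell))$ elements give, with high probability, an error of $O(\kappa)$ times the best approximation error, plus a remainder of order $2^{-\ell}$. We assume neither coercivity nor stability of the reduced model. For a nonconvex optimization problem with a unique, nondegenerate global minimizer, the same estimate bounds the distance from the hyperreduced minimizer to the global one. Only the approximation error at the optimum enters this bound. Conversely, every method that fixes its sample mesh in advance needs $\Omega(\kappa^2n\log n)$ elements in the worst case. Empirical quadrature needs $\Omega(n^2)$ elements just to reproduce $n$ generic snapshots of the one-dimensional Poisson equation.

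## 1. Introduction

Optimization governed by a partial differential equation (PDE) calls for many solutions of a high-dimensional model (HDM). Projection onto a reduced basis lowers the number of unknowns, but a nonlinear residual must still be evaluated on every element. Hyperreduction removes this cost by visiting only a small *sample mesh*. The basic question is how large that mesh must be if the model is to remain stable and as accurate as its basis allows.

There are two main families of methods. Interpolation and gappy least-squares methods reconstruct the nonlinear term from a few entries [3, 4, 5]. Quadrature methods, including the empirical quadrature procedure (EQP), fit sparse element weights to training data [6, 7]. Their theory answers parts of the question. Positive weights preserve the structure of mechanical systems [6], and random sampling controls the reconstruction error of a given vector [8]. For linear systems, row sampling gives nearly optimal residuals near the parameter at which the rows were chosen [9]. Quasi-best approximation is known for linear-quadratic optimization without hyperreduction [10]. We know of no earlier quasi-optimality theorem for general nonlinear systems with a sample mesh of nearly linear size.

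Wen and Zahr [1, 2] build EQP models on the fly in a trust-region method and prove global convergence to stationarity. Three issues remain open in their analysis. First, stability of the hyperreduced model is assumed, and the training constraints do not enforce it. Second, the model is controlled only at the trust-region center. Good performance in their experiments requires $nN_\mu$ further constraints, where $N_\mu$ is the number of parameters. Third, the sample mesh grows as the basis expands and the tolerances tighten, from about 5% to 31% of the elements in their bypass problem.

Our starting point is a degeneracy noted in [1, Section 3.2.2]. In a discontinuous Galerkin (DG) discretization, every element residual vanishes at the solution. The primal training constraint then holds for all weights, and Wen and Zahr describe ways to avoid this. We instead create this situation for every discretization, by treating the element fluxes as unknowns. Every choice of weights is then consistent, so the sample mesh only has to provide stability. The contributions are:

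1. a quasi-optimality theorem for hyperreduced nonlinear systems, with assumptions on the HDM only (Theorem 1 and Corollary 1);
2. the same estimate for the global minimizer of a nonconvex problem (Corollary 2), and an on-the-fly method that satisfies it at every iteration (Theorem 2);
3. a lower bound showing that the size of the sample mesh is optimal up to a constant when $\kappa$ and $\ell$ are polynomial in $n$ (Theorem 3);
4. a quadratic lower bound for empirical quadrature, however its weights are trained (Theorem 4).

Several ingredients have precedents. Measuring the mismatch between a state and an equilibrated flux is the constitutive relation error of Ladevèze and Leguillon [11]. Hernández et al. [12] combine strain modes and equilibrated stress modes for hyperreduction. Our sampling distribution is the leverage-score, or Christoffel, distribution [13]. The sampling inequality we need is a nonlinear version of Rudelson's theorem [14]. Its closest predecessors are due to Gajjar et al. [15] and Srebro, Sridharan and Tewari [16]. Both treat scalar predictors and lose a cubed logarithm, whereas matching the lower bound requires vector-valued elements and a single logarithm.

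Section 2 formulates the problems. Section 3 defines the model and states the error estimates. Section 4 presents the on-the-fly method, and Section 5 proves the lower bounds. The error estimates are proved in the appendices.

## 2. Problem formulation

This section puts nonlinear systems (Section 2.1) and optimization problems (Section 2.2) into a common form (Section 2.3). Throughout, $|\cdot|$ is a Euclidean norm, and $c$, $C$, $C_0$ are positive absolute constants.

### 2.1. Governing equations

Consider a mesh with elements $e=1,\dots,N_e$ and a finite-dimensional space $X$ with norm
$$\|w\|^2=\sum_e|B_ew|^2 .$$
The linear map $B_e$ extracts the suitably scaled data of element $e$, including data from its neighbors if needed. Let $\Sigma$ be a space of unassembled vectors $\sigma=(\sigma_e)_e$, with $\|\sigma\|^2=\sum_e|\sigma_e|^2$.

A map $S$ from $X$ to a normed space has *elemental form with constant $L$* on $\mathcal W\subset X$ if
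$$S(w)=PF(w),\qquad |F_e(w)-F_e(v)|\le|B_e(w-v)|\quad(w,v\in\mathcal W),\qquad \|P\|\le L. \tag{1}$$
Here $P$ is a linear assembly operator, and we call $F(w)=(F_e(w))_e\in\Sigma$ the *flux*. Any assembly of Lipschitz element contributions takes this form after scaling.

The HDM is $r(u,\mu)=0$, with parameter $\mu\in\mathbb R^{N_\mu}$ and solution $u^\star(\mu)$.

**Assumption 1.** For each parameter considered, there is a set $\mathcal W\ni u^\star(\mu)$ such that:

- **(AE1)** $r(\cdot,\mu)$ has elemental form with constant $L$ on $\mathcal W$, with $B_e$ and $P$ independent of $\mu$;
- **(AE2)** $\beta\|u-u^\star(\mu)\|\le\|r(u,\mu)\|$ for all $u\in\mathcal W$, where $\beta>0$ is fixed.

**Remark 1.** Discretize $-\nabla\cdot a(x,u,\nabla u;\mu)+b(x,u,\nabla u;\mu)=0$ by conforming elements on a reference domain, with quadrature points $x_q$ and weights $\omega_q>0$. Suppose $(b,a)$ is $L$-Lipschitz in $(u,\nabla u)$ on the admissible states. Let $B_eu$ list the values $\sqrt{\omega_q}\,(u,\nabla u)(x_q)$ in element $e$, and let $F_e$ list the values $L^{-1}\sqrt{\omega_q}\,(b,a)(x_q)$. Then (AE1) holds with $P\sigma=L\sum_eB_e^T\sigma_e$, measured in the dual norm. The ratio $L/\beta$ is independent of the mesh whenever the discretization is uniformly stable. Indefinite problems and saddle-point systems are allowed.

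### 2.2. Optimization formulation

We minimize $f(\mu)=j(u^\star(\mu),\mu)$. Let $r^\lambda$ be the adjoint residual and $g$ the gradient reconstruction:
$$r^\lambda=(\partial_ur)^T\lambda-(\partial_uj)^T,\qquad g=(\partial_\mu j)^T-(\partial_\mu r)^T\lambda .$$
The unknown is now $w=(u,\lambda,\mu)$, with $\|w\|^2=\|u\|^2+\|\lambda\|^2+|\mu|^2$. This norm has the required form if each element receives a copy of $\mu$ scaled by the square root of its volume fraction. Write $w^\circ(\mu)=(u^\star(\mu),\lambda^\star(\mu),\mu)$, where $\lambda^\star$ is the adjoint solution.

**Assumption 2.** The function $f$ has an $L_f$-Lipschitz gradient and a global minimizer $\mu^\star$ with value $f^\star$. There are a set $\mathcal W\ni w^\circ(\mu^\star)$ and constants $c_0,c_1\ge1$ such that:

- **(AO1)** $S=(j,g,r,r^\lambda)$ has elemental form with constant $L$ on $\mathcal W$, its values being measured by the sum of the four norms;
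- **(AO2)** for $w\in\mathcal W$,
$$\|w-w^\circ(\mu)\|+|j(w)-f(\mu)|+|g(w)-\nabla f(\mu)|\le c_0\big(\|r(w)\|+\|r^\lambda(w)\|\big);$$
- **(AO3)** for $w\in\mathcal W$,
$$\|w^\circ(\mu)-w^\circ(\mu^\star)\|\le c_1\big(f(\mu)-f^\star+|\nabla f(\mu)|\big).$$

**Remark 2.** The elemental forms in (AO1) are written out in [1, Section 2], and (AO2) collects the residual-based HDM estimates of [1, Lemma 1]. In the setting of Remark 1, $L$ and $c_0$ are independent of the mesh if the integrands are $C^2$, the admissible and exact states and adjoints are uniformly bounded in $W^{1,\infty}$, the parameters are bounded, and the primal and adjoint problems are uniformly stable.

**Remark 3.** Condition (AO3) permits any number of local minima and saddle points. Suppose the admissible parameters form a compact set on which $w^\circ$ is Lipschitz, $f$ is $C^2$, and the global minimizer is unique with nonsingular Hessian. Near $\mu^\star$, the gradient bounds $|\mu-\mu^\star|$. Away from $\mu^\star$, the gap $f-f^\star$ has a positive lower bound. Hence (AO3) holds.

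### 2.3. A common form

Both problems provide a point $w^\star\in\mathcal W$, a $1$-Lipschitz function $\Psi:\Sigma\to\mathbb R$ and a *condition number* $\kappa\ge1$ such that
$$\|w-w^\star\|\le\kappa\big(\Psi(F(w))-\Psi^\star\big)\quad(w\in\mathcal W),\qquad \Psi^\star:=\Psi(F(w^\star)). \tag{2}$$

Under Assumption 1, take $w^\star=u^\star(\mu)$, $\Psi(\sigma)=\|P\sigma\|/L$ and $\kappa=\max\{1,L/\beta\}$.

Under Assumption 2, take $w^\star=w^\circ(\mu^\star)$ and define the $c_0$-Lipschitz function
$$T(j,g,r,r^\lambda)=j+|g|+c_0\big(\|r\|+\|r^\lambda\|\big).$$
Then $T(S(w^\star))=f^\star$, and (AO2) and (AO3) give
$$T(S(w))-f^\star\ \ge\ f(\mu)-f^\star+|\nabla f(\mu)|+\|w-w^\circ(\mu)\|\ \ge\ \|w-w^\star\|/c_1 .$$
Thus (2) holds with $\Psi(\sigma)=T(P\sigma)/(c_0L)$ and $\kappa=\max\{1,c_0c_1L\}$.

## 3. Hyperreduction

We introduce the reduced space (Section 3.1), the sampled model (Section 3.2), its error estimates (Section 3.3) and a local solver (Section 3.4).

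### 3.1. Reduction of states and fluxes

An *augmented state* is a pair $x=(w,\sigma)$, with $\|x\|^2=\|w\|^2+\|\sigma\|^2$. Its *defect* is
$$D(x)=F(w)-\sigma .$$
At the target $x^\star=(w^\star,F(w^\star))$, the defect vanishes on every element.

Let $Z\subset X\times\Sigma$ be any subspace of dimension $n\ge1$. Let $K\subset Z\cap(\mathcal W\times\Sigma)$ be a nonempty compact set of diameter at most $R$. Fix a point $\hat x\in K$ closest to $x^\star$, and let
$$E=\|\hat x-x^\star\|$$
be the best approximation error. If $K$ is the intersection of $Z$ with a ball that is centered in $Z$ and contains $x^\star$, then $E=\operatorname{dist}(x^\star,Z)$.

In practice, $Z$ is spanned by snapshots $x(\mu_i)=(w_i,\sigma_i)$ or by a compression of them. Here $w_i$ is $u^\star(\mu_i)$ for a nonlinear system and $w^\circ(\mu_i)$ for an optimization problem. The corresponding flux $\sigma_i$ is a by-product of assembling the HDM.

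### 3.2. A sampled model

#### 3.2.1. Sampling

Let $\Phi:\mathbb R^n\to Z$ be an orthonormal basis. For $\Phi z=(w,\sigma)$, set $A_ez=(B_ew,\sigma_e)$. Then $\sum_eA_e^TA_e=I$. Draw elements $e_1,\dots,e_m$ independently with probabilities
$$p_e=\|A_e\|_F^2/n. \tag{3}$$
For an unassembled vector $d$, define
$$\|d\|_\rho^2=\sum_{i=1}^m\frac{|d_{e_i}|^2}{m\,p_{e_i}}=:\sum_e\rho_e|d_e|^2. \tag{4}$$
Let $\|d\|_{\rho,t}^2$ be the sum over $i$ with its $t$ largest terms deleted. For a failure probability $\delta\in(0,1)$, we consider two versions, each with an associated constant $\gamma$:
$$\text{plain: } t=0,\ \ \gamma=\sqrt{2/\delta};\qquad\qquad \text{trimmed: } t=\lceil\log(4/\delta)\rceil,\ \ \gamma=4 .$$

#### 3.2.2. Formulation

The hyperreduced problem is
$$\underset{x\in K}{\text{minimize}}\quad M(x):=\Psi(\sigma)+30\,\|D(x)\|_{\rho,t}. \tag{5}$$

Suppose $x=\sum_iy_ix(\mu_i)$. For a nonlinear system, every snapshot satisfies $P\sigma_i=0$, so $\Psi$ vanishes on $Z$. The plain version of (5) is then the least-squares problem
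$$\underset{y}{\text{minimize}}\quad\sum_e\rho_e\Big|F_e\Big(\sum_iy_iw_i,\mu\Big)-\sum_iy_i\sigma_{i,e}\Big|^2 .$$
For an optimization problem,
$$c_0L\,M(x)=\sum_iy_if(\mu_i)+\Big|\sum_iy_i\nabla f(\mu_i)\Big|+30c_0L\,\Big\|F\Big(\sum_iy_iw_i\Big)-\sum_iy_i\sigma_i\Big\|_{\rho,t}.$$
The middle term is familiar from Anderson acceleration [17], and the last term measures the error of combining snapshots linearly. In both cases, one evaluation visits at most $m$ elements and involves no dual norm.

### 3.3. Error estimation

**Theorem 1.** *Suppose (1) and (2) hold. Let $\ell\ge1$ be an integer, and let*
$$m\ \ge\ C_0\,\kappa^2n\log(2\kappa n\ell/\delta). \tag{6}$$
*Then, with probability at least $1-\delta$, every $x\in K$ satisfies*
$$\|x-x^\star\|\ \le\ 4\kappa\big(M(x)-M(\hat x)\big)+C\gamma\kappa E+2^{-\ell}R. \tag{7}$$
*In particular, every minimizer $\tilde x$ of (5) satisfies $\|\tilde x-x^\star\|\le C\gamma\kappa E+2^{-\ell}R$.*

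*Proof.* See Appendix B. ∎

Estimate (7) is also a stability statement: the sampled model has no spurious near-minimizer anywhere in $K$.

**Corollary 1 (nonlinear systems).** *Let Assumption 1 hold on a finite parameter set $\Xi$. Use the trimmed model and (6), both with $\delta/|\Xi|$ in place of $\delta$. With probability at least $1-\delta$, one sample mesh gives*
$$\|\tilde u(\mu)-u^\star(\mu)\|\le C\kappa\operatorname{dist}(x(\mu),K)+2^{-\ell}R\qquad\text{for all }\mu\in\Xi .$$

*Proof.* The distribution (3) does not depend on $\mu$. Apply Theorem 1 to each $\mu$ and take a union bound. ∎

**Corollary 2 (optimization).** *Under Assumption 2 and (6), with probability at least $1-\delta$, the parameter $\tilde\mu$ of every minimizer of (5) satisfies*
$$|\tilde\mu-\mu^\star|\le C\gamma\kappa E+2^{-\ell}R,\qquad f(\tilde\mu)-f^\star\le\tfrac12L_f\big(C\gamma\kappa E+2^{-\ell}R\big)^2,$$
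*where $E=\operatorname{dist}(x(\mu^\star),K)$.*

*Proof.* The first bound follows from Theorem 1. The second follows from the first, because $\nabla f(\mu^\star)=0$ and $\nabla f$ is Lipschitz. ∎

**Remark 4.** In Corollary 2, the basis may be arbitrarily poor away from the optimum. The optimizer cannot exploit these errors, although it sees only $m$ elements. This gives a precise form to the premise of [1] that remote regions of parameter space need not be resolved.

**Remark 5.** The numbers $N_e$ and $N_\mu$ affect (6) only through $\kappa$. The choice $\ell=53$ reduces the remainder to double precision relative to $R$. The set $\Xi$ in Corollary 1 is never visited when the sample mesh is built, and its size enters only through a logarithm.

**Remark 6.** The flux cannot be omitted from $E$. Take a scalar state, $B_eu=u/\sqrt{N_e}$, $F_e=(u-\mu_e)/\sqrt{N_e}$ and $P\sigma=\sum_e\sigma_e/\sqrt{N_e}$. Then $\kappa=1$ and the states span a line. Yet $u^\star$ is the mean of the $\mu_e$, which no proper subset of the elements determines. For DG one may take $F_e$ to be the scaled element residual. The flux snapshots are then zero and $E$ involves the state only, although $\kappa$ generally depends on the mesh.

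### 3.4. Solution of the hyperreduced problem

Problem (5) has $n$ unknowns but need not be convex. Locally, it can be solved by a Gauss–Newton iteration for composite functions (compare [18]) with a frozen Jacobian.

**Proposition 1.** *In Theorem 1, take the plain model. Suppose a linear map $J=(J_e)_e$ satisfies $|J_ev|\le|B_ev|$ and*
$$\|F(w)-F(v)-J(w-v)\|\le(c/\kappa)\,\|w-v\|\qquad(w,v\in\mathcal W).$$
*Starting from any $x^0\in K$, let $x^{i+1}$ minimize $\Psi(\sigma)+30\|F(w^i)+J(w-w^i)-\sigma\|_\rho$ over $K$. With probability at least $1-2\delta$,*
$$\|x^{i+1}-x^\star\|\le\tfrac12\|x^i-x^\star\|+C\big(\gamma\kappa E+2^{-\ell}R\big)\qquad\text{for all }i.$$

*Proof.* See Appendix B. ∎

Both functions $\Psi$ in Section 2.3 are convex, so each step is a convex problem when $K$ is convex. If $F$ is $C^1$, the hypothesis holds when $\mathcal W$ is a small ball around $w^\star$. The radius depends on the HDM, but not on the basis or the sample.

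## 4. Globally convergent optimization using hyperreduced models

We now build the models on the fly. Since (7) holds on all of $K$, no trust region is needed. A descent step supplies new snapshots and safeguards the iteration.

Fix a starting point $\mu_1$ and a compact set $\mathcal B\subset\mathcal W\times\Sigma$ of diameter $R$ that contains $x(\mu_1)$ and $x(\mu^\star)$.

**Algorithm 1.** For $k=1,2,\dots$:

1. **Descent step.** Set $\nu_k=\mu_k-\alpha_k\nabla f(\mu_k)$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ such that $f(\nu_k)\le f(\mu_k)-\frac12\alpha_k|\nabla f(\mu_k)|^2$. Store the snapshot $x(\nu_k)$.
2. **Model update.** Let $Z_k$ be the span of $x(\mu_1)$ and the stored snapshots, or any compression of it that retains $x(\mu_1)$. Set $K_k=Z_k\cap\mathcal B$. Draw a fresh sample mesh of the smallest size allowed by (6), with $\ell=k$ and failure probability $\delta/(2k^2)$.
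3. **Step computation.** Minimize the trimmed model over $K_k$ to obtain $\tilde\mu_k$. Store the snapshot $x(\tilde\mu_k)$.
4. **Step acceptance.** Let $\mu_{k+1}$ be whichever of $\nu_k$ and $\tilde\mu_k$ has the smaller value of $f$.

**Theorem 2.** *Under Assumption 2, every realization of Algorithm 1 satisfies $\nabla f(\mu_k)\to0$. Moreover, with probability at least $1-\delta$,*
$$f(\mu_{k+1})-f^\star\le CL_f\big(\kappa\operatorname{dist}(x(\mu^\star),K_k)+2^{-k}R\big)^2\qquad\text{for all }k. \tag{8}$$
*The $k$th sample mesh has $O(\kappa^2k\log(2\kappa k/\delta))$ elements.*

*Proof.* Every $\alpha\le1/L_f$ passes the test in step 1, so $\alpha_k\ge\min\{1,1/(2L_f)\}$. Since $f(\mu_{k+1})\le f(\nu_k)$, summation gives
$$\sum_k|\nabla f(\mu_k)|^2\le2\max\{1,2L_f\}\big(f(\mu_1)-f^\star\big).$$
This proves the first claim.

The set $K_k$ is determined before the $k$th sample is drawn, so Corollary 2 applies conditionally on the earlier iterations. The failure probabilities sum to less than $\delta$, and $f(\mu_{k+1})\le f(\tilde\mu_k)$. This proves (8). The last claim follows from $\dim Z_k\le2k$. ∎

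**Remark 7.** Stationarity comes from the safeguard alone. It survives underestimated constants and an inexact step 3. The model contributes (8), which compares the iterate with the global optimum. That estimate requires upper bounds for $L$, $c_0$ and $\kappa$.

## 5. Model problems and lower bounds

We first consider arbitrary methods (Section 5.1) and then weighted Galerkin models (Section 5.2).

### 5.1. Optimality of the sample size

A *sample-mesh method* knows $B_e$, $P$, $Z$ and $K$. It selects a set of elements, possibly at random. It then receives the complete functions $F_e$ on those elements and returns an approximate solution. Its computation is unrestricted.

**Theorem 3.** *Let $n\ge2$ and $k\ge1$ be integers, and let $\kappa=2\sqrt k$. There is a finite family of square linear systems, with common $B_e$, $P$, $Z$ and $K$, that satisfy Assumption 1 with $L/\beta=\kappa$, $\dim Z=n$, $R=2\sqrt n$ and $E=0$. Every sample-mesh method that uses at most*
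$$m=\tfrac14\kappa^2n\log_3n$$
*elements has, on some member of the family, error at least $1$ with probability greater than $1/4$.*

On this family, Theorem 1 with $\ell=\lceil\log_2(4\sqrt n)\rceil$ gives error at most $1/2$ with probability at least $3/4$, using $O(\kappa^2n\log(\kappa n))$ elements.

*Proof.* Let $X=\mathbb R^{n\times k}$, with rows $u_b$ and columns indexed modulo $k$. Fix an even integer $Q\ge4m$. The elements are the triples $e=(b,i,q)$ with $b\le n$, $i\in\mathbb Z_k$ and $q\le Q$. Set
$$B_eu=\frac{u_b}{\sqrt{kQ}},\qquad(P\sigma)_{b,i}=\frac1{\sqrt Q}\sum_q\sigma_{b,i,q}.$$
The norm on $X$ is Euclidean, and $\|P\|=1$. Let $Z$ consist of the pairs $(u,0)$ with $u$ supported in column $0$. Let $K\subset Z$ be the cube with entries in $[-1,1]$.

A member of the family is specified by choosing, for each row $b$, a sign $\xi_b$, a shift $\pi_b\in\mathbb Z_k$ and a set $H_b\subset\{1,\dots,Q\}$ of size $Q/2$. Let $u^\star_{b,0}=\xi_b$, let all other entries of $u^\star$ vanish, and set
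$$F_{b,i,q}(u)=\frac{\mathbf 1[q\in H_b]}{\sqrt{kQ}}\,(u-u^\star)_{b,i+\pi_b}.$$
Then (1) holds with $L=1$, and $\|PF(u)\|=\|u-u^\star\|/(2\sqrt k)$. Also $x^\star=(u^\star,0)\in K$.

Choose all signs, shifts and sets independently and uniformly. Fix the random choices of the method, and let $s_{b,i}$ be the number of selected elements with indices $(b,i)$. Call row $b$ *hidden* if no selected element has the form $(b,-\pi_b,q)$ with $q\in H_b$. The observed functions do not depend on the sign of a hidden row.

A given set of $s\le Q/4$ indices avoids $H_b$ with probability
$$\prod_{l=0}^{s-1}\frac{Q/2-l}{Q-l}\ge3^{-s}.$$
By convexity,
$$\sum_b\Pr(b\text{ is hidden})\ge\frac1k\sum_{b,i}3^{-s_{b,i}}\ge n\,3^{-m/(nk)}=1 .$$
The rows are independent, so some row is hidden with probability at least $1-\exp(-1)$. This event does not depend on the signs. When it occurs, the output misses the sign of the first hidden row by at least $1$ with probability at least $1/2$. The failure probability averaged over the family therefore exceeds $1/4$, and so does that of some member. ∎

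### 5.2. A quadratic lower bound for empirical quadrature

Write the residual in weak form as $\sum_er_e(u,\mu;v)$. The quadrature methods of [1, 6, 7] seek $\tilde u$ in a reduced state space $V$ such that
$$\sum_e\rho_e\,r_e(\tilde u,\mu;v)=0\qquad\text{for all }v\in V. \tag{9}$$
The next result allows arbitrary real weights that do not depend on $\mu$.

**Theorem 4.**

*(a) Discretize $-u''=s$ on $(0,1)$, with zero boundary values, by $N_e>n$ linear elements. For almost every choice of $n$ sets of element load vectors, the following holds. If $V$ is the span of the $n$ solutions, and each solution satisfies (9) with a common $\rho\neq0$, then $\rho$ has at least $\min\{N_e,n^2/2\}$ nonzero entries.*

*(b) For all $n,d\ge1$ there is a linear truss with $\kappa=1$ and parameters in $[-1,1]^{n+d}$, whose states span a space $V$ of dimension $n$ and whose augmented states span a space of dimension at most $n+d$. If (9) is uniquely solvable and has error at most $\varepsilon>0$ for all parameters, then $\rho$ has at least $\frac12\min\{nd,\,n/\varepsilon^2\}$ nonzero entries.*

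*Proof.* (a) At a solution, the two element residuals that meet at interior node $i$ contribute opposite values. Collect the left element's contributions for the $n$ loads in $G_i\in\mathbb R^n$, and collect the $n$ nodal values in $U_i\in\mathbb R^n$. The hypothesis reads
$$\sum_{i=1}^{N_e-1}(\rho_i-\rho_{i+1})\,G_iU_i^T=0 .$$
The linear map from element loads to $(G_i,U_i)_i$ is onto, because prescribing these vectors determines the interior entries of each element load. Any given collection of at most $n^2$ matrices $G_iU_i^T$ can be made equal to distinct matrix units. Its linear dependence is therefore a nontrivial polynomial condition on the loads. So, for almost all loads, every such collection is independent.

It follows that either $\rho$ is constant or it has more than $n^2$ jumps. Each nonzero weight accounts for at most two jumps, which proves (a).

(b) Connect each of $n$ joints to a wall by $d$ parallel bars of unit length and unit stiffness. Divide every bar into the same number of equal elements. Give bar $a$ of joint $b$ the prestrain $\zeta_b+\xi_a$, and let $\mu=(\zeta,\xi)$. If element $e$ lies in that bar and has strain $\epsilon_e(u)$, set
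$$B_eu=\frac{\epsilon_e(u)}{\sqrt{N_e}},\qquad F_e=\frac{\epsilon_e(u)-\zeta_b-\xi_a}{\sqrt{N_e}},\qquad P\sigma=\sum_eB_e^T\sigma_e .$$
The dual norm of the residual equals $\|u-u^\star\|$, so $\kappa=1$. The solution has the uniform strain $\zeta_b+\bar\xi$ in all bars of joint $b$, where $\bar\xi$ is the mean of $\xi$. The augmented state is linear in $\mu$. This gives the stated dimensions.

On $V$, equation (9) gives joint $b$ the strain $\zeta_b+\sum_a\theta_{ba}\xi_a$. Here $\theta_{ba}$ is the total weight of bar $a$ divided by the total weight at joint $b$, which is nonzero by unique solvability.

Suppose $m_b$ elements have nonzero weight at joint $b$, and let $m=\sum_bm_b$. Since $\sum_a\theta_{ba}=1$, we have $\sum_a\theta_{ba}^2\ge1/m_b$. Averaging the squared error over $\xi\in\{\pm1\}^d$ gives
$$\varepsilon^2\ge\frac1n\sum_b\Big(\sum_a\theta_{ba}^2-\frac1d\Big)\ge\frac1n\sum_b\frac1{m_b}-\frac1d\ge\frac nm-\frac1d .$$
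Hence $m\ge n/(\varepsilon^2+1/d)$, which proves (b). ∎

**Remark 8.** In (a), and in (b) with $d=n$, model (5) needs only $O(n\log n)$ elements. Take $Z$ to be the span of the augmented states. The defect is a linear function of $x-x^\star$ whose matrix does not depend on the load, and $\kappa=O(1)$. By (B.1) and Lemma 1 below, the sampled matrix is injective on $Z$ with high probability. One sample mesh then reproduces all these solutions exactly. Related quadratic lower bounds for the discretization of $L^2$ norms appear in [19].

## 6. Conclusion

Reducing the fluxes together with the state makes hyperreduction consistent for every choice of weights. Sampling about $\kappa^2n\log n$ elements then gives a stable, quasi-optimal model of a general nonlinear system or of a nonconvex optimization problem. No sample mesh fixed in advance can be substantially smaller in general, and weighted Galerkin models can require quadratically many elements.

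These results concern the size of the sample mesh. They do not show that the reduced nonconvex problem can always be solved efficiently, since Proposition 1 is local. The absolute constants in the proofs are large, and we have not tested the method numerically. Practical sample sizes and adaptive estimates of $\kappa$ remain to be studied.

## Appendix A. Sampling inequalities

The first lemma compares sampled and full norms uniformly over a nonlinear family. Its proof uses classical double-sample symmetrization and a decomposition into level sets, as in [20]. We encode the level sets by a perceptron-type iteration whose cost telescopes over the scales. This is why only one logarithm appears.

**Lemma 1.** *Let $0\in G\subset\mathbb R^n$, and let $h_e:G\to[0,\infty)$ satisfy*
$$h_e(0)=0,\qquad|h_e(y)-h_e(z)|\le|A_e(y-z)| .$$
*Fix $R_0>0$ and $\delta\in(0,1)$, and put $\Lambda=\log(40mn/\delta)$ and $\eta=n\Lambda/m$. With probability at least $1-\delta$, all $z\in G$ with $|z|\le R_0$ satisfy*
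$$\|h(z)\|\le15\big(\|h(z)\|_\rho+\sqrt\eta\,R_0\big),\qquad\|h(z)\|_\rho\le15\big(\|h(z)\|+\sqrt\eta\,R_0\big).$$

*Proof.* Extend $h_e$ to $\mathbb R^n$ by $h_e(y)=\inf_{z\in G}\{h_e(z)+|A_e(y-z)|\}$. This preserves the hypotheses. By scaling, assume $R_0=1$. Elements with $p_e=0$ have $h_e=0$ and can be ignored.

Draw a second independent sample $e_{m+1},\dots,e_{2m}$, and put
$$\varphi_i=\frac{h_{e_i}}{\|A_{e_i}\|_F},\qquad S(z)=\sum_{i\le m}\varphi_i(z)^2,\qquad S'(z)=\sum_{i>m}\varphi_i(z)^2 .$$
Then $0\le\varphi_i\le1$ on the unit ball. Also $S=(m/n)\|h\|_\rho^2$, and its mean is $\bar S=(m/n)\|h\|^2$.

*Step 1: encoding.* Fix an orthonormal basis of right singular vectors for each $A_e$. Let $\mathcal A$ contain these vectors and their negatives for the $2m$ drawn elements, so that $|\mathcal A|\le4mn$. The ratio $|A_{e_i}v|^2/\|A_{e_i}\|_F^2$ is a convex combination of numbers $(a\cdot v)^2$ with $a\in\mathcal A$. Hence
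$$|\varphi_i(z)-\varphi_i(y)|\le\max_{a\in\mathcal A}a\cdot(z-y). \tag{A.1}$$

Let $\tau_k=2^{-k}$. Given $|z|\le1$, start from $y=0$ and run stages $k=1,2,\dots$. In stage $k$, replace $y$ by $y+\tau_ka$ as long as some $a\in\mathcal A$ has $a\cdot(z-y)>\tau_k$. Each replacement lowers $|z-y|^2$ by more than $\tau_k^2$. If stage $k$ makes $T_k$ replacements, then
$$\sum_kT_k\tau_k^2\le1 .$$
By (A.1), the point $y_k$ reached at the end of stage $k$ satisfies $|\varphi_i(z)-\varphi_i(y_k)|\le\tau_k$ for all $i$.

Record the vectors used through stage $k$, placing a separator after each stage. This gives a word of length $l_k=\sum_{j\le k}(1+T_j)$ over an alphabet of at most $5mn$ letters. The word determines $k$ and $y_k$. Moreover,
$$\sum_kl_k\tau_k^2=\frac43\sum_j(1+T_j)\tau_j^2\le\frac{16}9<2. \tag{A.2}$$

*Step 2: level sets.* The set $I_k=\{i\le2m:\varphi_i(y_k)>2\tau_k\}$ depends on $z$ only through the $k$th word. It satisfies
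$$\{i:\varphi_i(z)>3\tau_k\}\subset I_k\subset\{i:\varphi_i(z)>\tau_k\}.$$
If $\varphi_i(z)>0$, the first $k$ with $3\tau_k<\varphi_i(z)$ has $\tau_k\ge\varphi_i(z)/6$. Summing geometric series gives
$$\frac1{27}\varphi_i(z)^2\le\sum_k\tau_k^2\,\mathbf 1[i\in I_k]\le\frac43\varphi_i(z)^2. \tag{A.3}$$

*Step 3: comparison of the two samples.* Condition on the $2m$ draws, and exchange draws $i$ and $m+i$ between the samples, independently with probability $1/2$. This preserves the joint distribution and does not change $\mathcal A$.

Each word ending in a separator defines a set $I$ of draws as in Step 2. Let $N$ and $N'$ count its members in the two samples. Their difference is a sum of at most $|I|=N+N'$ independent signs. For a word of length $l$, Hoeffding's inequality gives
$$|N-N'|\le\sqrt{2|I|\,l\Lambda}\le\tfrac12(N+N')+l\Lambda,$$
except with probability $2\exp(-l\Lambda)$. Over all words, these probabilities sum to at most $2\sum_{l\ge1}(\delta/8)^l<\delta/2$.

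Outside this exceptional event, every word satisfies $N'\le3N+2l\Lambda$ and $N\le3N'+2l\Lambda$. Apply these inequalities to the words of $z$, multiply by $\tau_k^2$ and sum over $k$. By (A.2) and (A.3),
$$S'(z)\le108\big(S(z)+\Lambda\big),\qquad S(z)\le108\big(S'(z)+\Lambda\big)\qquad\text{for all }|z|\le1. \tag{A.4}$$

*Step 4: removal of the second sample.* For fixed $z$, the variance of $S'$ is at most $\bar S$. By Chebyshev's inequality, with probability at least $1/2$,
$$|S'-\bar S|\le\sqrt{2\bar S}\le\bar S/2+1. \tag{A.5}$$
Since $\Lambda>3$, (A.4) and (A.5) together imply
$$\bar S\le225(S+\Lambda),\qquad S\le225(\bar S+\Lambda). \tag{A.6}$$

Suppose the first sample violates (A.6) at some $z$ in the unit ball. Choose such a $z$ as a function of that sample. With conditional probability at least $1/2$, (A.5) holds at $z$, and then (A.4) fails. Hence the first sample violates (A.6) with probability at most $\delta$. Multiplying (A.6) by $n/m$ and taking square roots proves the lemma. ∎

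**Lemma 2.** *For a fixed vector $d$, both versions of the sampled norm satisfy $\|d\|_{\rho,t}\le\gamma\|d\|$ with probability at least $1-\delta/2$.*

*Proof.* Assume $\|d\|=1$. The terms $Y_i$ of the sum over $i$ in (4) are independent and have mean at most $1/m$. The plain case is Markov's inequality.

In the trimmed case, put $b=8/t$. The probability that at least $t$ terms exceed $b$ is at most
$$\binom mt(mb)^{-t}\le\big(\exp(1)/8\big)^t\le\exp(-t).$$
Since $\exp(s)\le1+2s$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i\min\{Y_i,b\}/b\Big)\le\exp(2/b)\le\exp(t).$$
Thus $\sum_i\min\{Y_i,b\}>16$ has probability at most $\exp(-t)$. If neither event occurs, then $\|d\|_{\rho,t}^2\le16$. Finally, $2\exp(-t)\le\delta/2$. ∎

## Appendix B. Proof of the error estimates

*Proof of Theorem 1.* We first bound the error by the defect on the full mesh. Let $x=(w,\sigma)$ with $w\in\mathcal W$. By (1),
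$$\|\sigma-F(w^\star)\|\le\|D(x)\|+\|w-w^\star\| .$$
By (2) and the Lipschitz property of $\Psi$,
$$\|w-w^\star\|\le\kappa\big(\Psi(\sigma)-\Psi^\star+\|D(x)\|\big).$$
Since $\kappa\ge1$, it follows that
$$\|x-x^\star\|\le2\kappa\big(\Psi(\sigma)-\Psi^\star+2\|D(x)\|\big). \tag{B.1}$$

Next we pass to the sample mesh. Write $x=\hat x+\Phi z$ for $x\in K$, and put
$$h_e(z)=|D_e(x)-D_e(\hat x)|/\sqrt2 .$$
By (1), these functions satisfy the hypotheses of Lemma 1. Apply the lemma at the radii $2^{-i}R$, $i=0,\dots,\ell$, each with failure probability $\delta/(2(\ell+1))$. The corresponding value of $\eta$ is
$$\eta=\frac nm\log\frac{80mn(\ell+1)}\delta .$$
By (6), $\kappa\sqrt\eta$ is smaller than any prescribed absolute constant if $C_0$ is large enough.

Put $R_\ell=2^{-\ell}R$. Each $z$ under consideration lies in one of these balls whose radius is at most $2|z|+R_\ell$. Thus, with probability at least $1-\delta/2$, all $x\in K$ satisfy
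$$\|D(x)-D(\hat x)\|\le15\|D(x)-D(\hat x)\|_\rho+15\sqrt{2\eta}\,\big(2|z|+R_\ell\big).$$

Each draw contributes at most $2n|z|^2/m$ to $\|D(x)-D(\hat x)\|_\rho^2$. Trimming $D(x)$ and $D(\hat x)$ deletes at most $2t$ draws in total, and $tn/m\le\eta$. The triangle inequality on the remaining draws gives
$$\|D(x)-D(\hat x)\|_\rho\le\|D(x)\|_{\rho,t}+\|D(\hat x)\|_{\rho,t}+2\sqrt\eta\,|z| .$$
Combining the last two estimates,
$$\|D(x)\|\le\|D(\hat x)\|+15\|D(x)\|_{\rho,t}+15\|D(\hat x)\|_{\rho,t}+75\sqrt\eta\,\big(|z|+R_\ell\big).$$
Insert this into (B.1) to obtain
$$\|x-x^\star\|\le2\kappa\big(M(x)-\Psi^\star+2\|D(\hat x)\|+30\|D(\hat x)\|_{\rho,t}\big)+300\kappa\sqrt\eta\,\big(|z|+R_\ell\big).$$
Take $C_0$ so large that $\kappa\sqrt\eta\le1/600$. Since $|z|\le\|x-x^\star\|+E$, half of $\|x-x^\star\|$ can be moved to the left side. This gives
$$\|x-x^\star\|\le4\kappa\big(M(x)-\Psi^\star+2\|D(\hat x)\|+30\|D(\hat x)\|_{\rho,t}\big)+E+R_\ell. \tag{B.2}$$

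It remains to estimate the terms at $\hat x$. Because $D(x^\star)=0$, (1) gives $\|D(\hat x)\|\le\sqrt2E$. The point $\hat x$ does not depend on the sample, so Lemma 2 gives $\|D(\hat x)\|_{\rho,t}\le\sqrt2\gamma E$ with probability at least $1-\delta/2$. The Lipschitz property of $\Psi$ gives
$$M(\hat x)\le\Psi^\star+E+30\|D(\hat x)\|_{\rho,t}.$$
Substituting these three bounds into (B.2) proves (7). ∎

*Proof of Proposition 1.* Define the linearization error
$$N(x)=F(w)-F(\hat w)-J(w-\hat w).$$
The functions $h_e=|N_e|/2$ satisfy the hypotheses of Lemma 1. Apply its second inequality at the same radii as above. With probability at least $1-\delta/2$, all $x\in K$ satisfy
$$\|N(x)\|_\rho\le\frac{15c}\kappa|z|+30\sqrt\eta\,\big(2|z|+R_\ell\big)\le\frac{\|x-x^\star\|+E+R_\ell}{600\kappa}, \tag{B.3}$$
provided $c$ is small enough and $C_0$ is large enough.

The linearized defect in step $i$ equals $D(x)+N(x^i)-N(x)$. Compare the linearized objective at its minimizer $x^{i+1}$ with its value at $\hat x$, where $N(\hat x)=0$. The triangle inequality yields
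$$M(x^{i+1})-M(\hat x)\le60\|N(x^i)\|_\rho+30\|N(x^{i+1})\|_\rho .$$
By (7) and (B.3),
$$\|x^{i+1}-x^\star\|\le\tfrac25\|x^i-x^\star\|+\tfrac15\|x^{i+1}-x^\star\|+C\big(\gamma\kappa E+R_\ell\big).$$
Rearranging proves the claim. ∎

## References

1. T. Wen and M. J. Zahr. A globally convergent method to accelerate large-scale optimization using on-the-fly model hyperreduction: application to shape optimization. arXiv:2206.09942, 2022.
2. T. Wen and M. J. Zahr. An augmented Lagrangian trust-region method with inexact gradient evaluations to accelerate constrained optimization problems using model hyperreduction. arXiv:2405.14827, 2024.
3. M. Barrault, Y. Maday, N. C. Nguyen and A. T. Patera. An "empirical interpolation" method: application to efficient reduced-basis discretization of partial differential equations. *C. R. Math.* 339, 2004.
4. S. Chaturantabut and D. C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. *SIAM J. Sci. Comput.* 32, 2010.
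5. K. Carlberg, C. Bou-Mosleh and C. Farhat. Efficient non-linear model reduction via a least-squares Petrov–Galerkin projection and compressive tensor approximations. *Int. J. Numer. Methods Eng.* 86, 2011.
6. C. Farhat, T. Chapman and P. Avery. Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method for the hyper reduction of nonlinear finite element dynamic models. *Int. J. Numer. Methods Eng.* 102, 2015.
7. M. Yano and A. T. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. *Comput. Methods Appl. Mech. Eng.* 344, 2019.
8. A. K. Saibaba. Randomized discrete empirical interpolation method for nonlinear model reduction. arXiv:1903.00911, 2019.
9. E. Jones and Y. Nakatsukasa. SubApSnap: solving parameter-dependent linear systems with a snapshot and subsampling. arXiv:2510.04825, 2025.
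10. F. Gaspoz, C. Kreuzer, A. Veeser and W. Wollner. Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049, 2019.
11. P. Ladevèze and D. Leguillon. Error estimate procedure in the finite element method and applications. *SIAM J. Numer. Anal.* 20, 1983.
12. J. A. Hernández, J. Oliver, A. E. Huespe, M. A. Caicedo and J. C. Cante. High-performance model reduction techniques in computational multiscale homogenization. *Comput. Methods Appl. Mech. Eng.* 276, 2014.
13. A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.
14. M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.
15. A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li and C. Musco. Agnostic active learning of single index models with linear sample complexity. arXiv:2405.09312, 2024.
16. N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
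17. D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM* 12, 1965.
18. J. V. Burke and M. C. Ferris. A Gauss–Newton method for convex composite optimization. *Math. Program.* 71, 1995.
19. F. Bartel. Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities. arXiv:2608.25886, 2026.
20. I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*, 2016.
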